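# FIR Structure of Optimal $\mathcal H^\infty$ Controllers for SISO Delay Plants with Infinitely Many Unstable Poles and Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal mixed sensitivity controllers are known to have a finite impulse response (FIR) structure when the plant has commensurate delays, a closed-form inner-outer factorization, and either finitely many unstable poles or finitely many unstable zeros. This paper removes all three restrictions. The normalized numerator and denominator of the plant are assumed coprime and bounded away from zero on the imaginary axis, and the weights are rational and nonsingular. If the optimal cost exceeds its essential lower bound, the optimal controller has the FIR structure, with no unstable cancellations and no more memory than the plant. Every suboptimal level is attained by such a controller. For commensurate delays, and under the same condition on the cost, we determine exactly when the optimal controller is a ratio of quasi-polynomials. In that case we compute it from finitely many linear equations.

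## 1. Introduction

The $\mathcal H^\infty$ problem for dead-time plants was solved by operator methods in Foias et al. (1986) and Zhou and Khargonekar (1987). Meinsma and Zwart (2000) showed that the controllers can be implemented with an FIR block, and Meinsma and Mirkin (2005) treated several input/output delays.

The skew Toeplitz formulas of Toker and Özbay (1995) and Foias et al. (1996) allow any inner numerator and finitely many unstable poles. Stable pseudorational plants were studied by Kashima et al. (2005). Infinitely many unstable poles are allowed in Gümüşsoy and Özbay (2004) and Kashima and Yamamoto (2008). In these formulas only one inner factor of the plant is infinite dimensional.

The closest work is Gümüşsoy and Özbay (2006), developed further in Gümüşsoy (2012). They consider commensurate delays and distinguish F-systems, which have finitely many unstable zeros, from I-systems, whose conjugates have this property. Suppose that one of the numerator and the denominator is an F-system and the other is an F-system, an I-system, or a product of the two. They then write the optimal controller as a ratio of two terms, each a delay system plus an FIR filter. Their class excludes:

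- incommensurate delays;
- infinitely many unstable poles together with a dead time or with infinitely many unstable zeros;
- irreducible factors with root chains in both half planes.

Theorem 3.1 establishes the FIR structure in all these cases, under assumptions A.1–A.3 below. It applies at every suboptimal level, and at the optimum if $\gamma_{opt}$ exceeds an essential lower bound $\gamma_e$. A gap of this kind also underlies the skew Toeplitz formulas. For commensurate delays, Theorem 3.2 gives a finite design procedure when the numerator and the denominator are both products of F- and I-systems. To our knowledge, no such procedure was available with two infinite dimensional inner factors. Theorem 3.3 shows that, if $\gamma_{opt}>\gamma_e$, no other commensurate plant has a ratio of quasi-polynomials as its optimal controller.

Several ingredients are classical. Maximizing vectors and one-step extensions are due to Adamjan et al. (1968). The factorization approach to the Nehari problem goes back to Ball and Helton (1983), and the suboptimal almost periodic case is in Rodman et al. (1998). Our design equations are a delay analogue of those of Kwakernaak (1985). We reduce them to differential equations on one delay interval, as Infante and Castelan (1978) did for Lyapunov functionals.

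## 2. Preliminary Definitions and Results

Hardy spaces are taken on the open right half plane $\mathbb C_+$. The projections onto $\mathcal H^2$ and $\mathcal H^2_-=L^2(j\mathbb R)\ominus\mathcal H^2$ are $\Pi_\pm$. A function is *real* if $F(\bar s)=\overline{F(s)}$. We write $F^*(s)=F(-s)$, which for real $F$ is the complex conjugate on the axis.

A quasi-polynomial is a finite sum $\sum p_i(s)e^{-h_is}$ with polynomials $p_i$ and arbitrary real delays $h_i\ge0$. Its degree is $\max\deg p_i$. The plant is $P=r_p/t_p$, where $r_p,t_p$ are real quasi-polynomials with largest delays $h,\tau$, and $\delta=\deg t_p-\deg r_p\ge0$. Write
$$P=\frac{\sigma R}{T},\qquad R=\frac{r_p}{(s+1)^{\deg r_p}},\quad T=\frac{t_p}{(s+1)^{\deg t_p}},\quad \sigma=\frac1{(s+1)^\delta}.\tag{1}$$
The following assumptions hold throughout.

- **A.1** $R$ and $T$ are bounded away from zero on the imaginary axis.
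- **A.2** $|T|+|\sigma R|$ is bounded away from zero in $\mathbb C_+$.
- **A.3** The weights are $W_1=a/d$ and $W_2=b/d$, with real polynomials $a,b,d$ and $d$ Hurwitz. The functions $W_1$ and $\sigma W_2$ are proper. Moreover, $aa^*+bb^*=qq^*$ for a real Hurwitz polynomial $q$ of degree $\deg d+\delta$.

A.2 is coprimeness, and A.3 says that the problem is nonsingular. The stabilizing controllers are $C=N/D$ with
$$TD+\sigma RN=1,\qquad D,N\in\mathcal H^\infty.\tag{2}$$
We admit the infinite gain $D=0$, which occurs only if $1/P\in\mathcal H^\infty$. With $S=TD$ and $U=\sigma RN=1-S$, the optimal cost is
$$\gamma_{opt}=\inf_{D,N}\left\|\begin{bmatrix}W_1S\\ W_2U\end{bmatrix}\right\|_\infty .\tag{3}$$
By symmetrization, real pairs suffice. A controller is *lumped* if it is a ratio of quasi-polynomials with any real delays, the ratio $1/0$ included.

### 2.1 The Almost Periodic Part and the Essential Level

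Let $\mathcal W$ be the algebra of functions
$$F(s)=\sum_i c_ie^{-\lambda_is}+\int_{\mathbb R}f(t)e^{-st}dt,\qquad \lambda_i\in\mathbb R,\quad\sum|c_i|<\infty,\quad f\in L^1,$$
on the imaginary axis. The sum is denoted by $F_{ap}$. The map $F\mapsto F_{ap}$ is a homomorphism, and $F_{ap}=F(\infty)$ for rational $F$. The subalgebras with impulse responses supported in $\pm t\ge0$ are $\mathcal W_\pm$. A *unit* is an invertible element of $\mathcal W_+$.

Put $\zeta=(1-s)/(1+s)$. For $f\in\mathcal H^2$ let $\mathbf T_Mf=\Pi_+Mf$ and $\Gamma_\varphi f=\Pi_-\varphi f$. We use four known results.

**(K1)** An element of $\mathcal W$ that is bounded away from zero on the axis is invertible in $\mathcal W$ (Wiener and Pitt, 1938). If $F_1,\dots,F_k\in\mathcal W_+$ and $\inf_{\mathbb C_+}\sum|F_i|>0$, then $\sum F_iG_i=1$ for some $G_i\in\mathcal W_+$ (Callier and Desoer, 1978).

**(K2)** Let $M=M_{ap}$ be a square matrix over $\mathcal W$ with $\mathbf T_M$ invertible. Then $M=L_-L_+$, where $L_\pm=(L_\pm)_{ap}$ are invertible over $\mathcal W_\pm$ (Böttcher et al., 2002; see also Câmara et al., 2011, Section 3).

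**(K3)** Let $M$ be a $2\times2$ matrix over $\mathcal W$ with $M_{ap}=I$ and $\det M=1$. Then $M=K_-\operatorname{diag}(\zeta^{-\kappa},\zeta^{\kappa})K_+$ for an integer $\kappa\ge0$, where $K_\pm$ are invertible over $\mathcal W_\pm$ and $(K_\pm)_{ap}$ are constant (Gohberg and Krein, 1958).

**(K4)** For $\varphi\in L^\infty$ we have $\|\Gamma_\varphi\|=\min_{Q\in\mathcal H^\infty}\|\varphi+Q\|_\infty$. If $\varphi\in\mathcal W$ and $\varphi_{ap}=0$, then $\Gamma_\varphi$ is compact (Nehari and Hartman; see Peller, 2003).

The *limit problem* is (2)–(3) with $R,T,\sigma,W_1,\sigma W_2$ replaced by their almost periodic parts. Let $\gamma_\infty$ be its optimal cost, and define
$$\gamma_0=\left\|\frac{ab}{dq}\right\|_\infty,\qquad \gamma_e=\max(\gamma_0,\gamma_\infty).$$
For a strictly proper plant, $\gamma_\infty=|W_1(\infty)|\le\gamma_0$, so $\gamma_e$ depends only on the weights.

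**Lemma 2.1.** *We have $\gamma_e\le\gamma_{opt}$. If $\inf_{\mathbb C_+}|R_{ap}|=0$, then $\gamma_\infty\ge|W_1(\infty)|$. If $\inf_{\mathbb C_+}|T_{ap}|=0$, then $\delta=0$ and $\gamma_\infty\ge|W_2(\infty)|$.*

*Proof.* On the axis, any complex numbers $S,U$ satisfy
$$|q|^2(|aS|^2+|bU|^2)=|ab|^2|S+U|^2+|bb^*U-aa^*S|^2.\tag{4}$$
This gives $\gamma_0\le\gamma_{opt}$.

By Dirichlet's approximation theorem there are $\omega_k\to\infty$ with $e^{-j\omega_kh_i}\to1$ for every delay $h_i$ of the plant. The translates of the data by $j\omega_k$ converge in $\mathbb C_+$ to their almost periodic parts. By Montel's theorem, the translates of a solution of (2) have a convergent subsequence. Its limit solves the limit problem with no greater cost, so $\gamma_\infty\le\gamma_{opt}$.

In the limit problem, $S\to1$ along any sequence on which $R_{ap}\to0$. Likewise $U\to1$ when $T_{ap}\to0$, which requires $\sigma(\infty)\ne0$. The last two claims follow. $\square$

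### 2.2 The Optimal Nehari Extension

The next lemma replaces the explicit formulas of the skew Toeplitz theory. We call $F\in\mathcal W$ *$\lambda$-commensurate* if all exponents of $F_{ap}$ lie in $\lambda\mathbb Z$, that is, if $F_{ap}$ has period $2\pi j/\lambda$.

**Lemma 2.2.** *Let $\varphi\in\mathcal W$ be real, with $\|\Gamma_{\varphi_{ap}}\|<1=\|\Gamma_\varphi\|$. There is exactly one $u\in\varphi+\mathcal H^\infty$ with $\|u\|_\infty\le1$. It is real and unimodular, and $u-\varphi\in\mathcal W_+$. There are a real unit $G$ and an integer $\kappa\ge1$ such that*
$$\mathcal M:=\{f\in\mathcal H^2:uf\in\mathcal H^2_-\}=\left\{\frac{Gp}{(s+1)^\kappa}:\ p\text{ a polynomial},\ \deg p<\kappa\right\}.\tag{5}$$
*If $\varphi$ is $\lambda$-commensurate, so are $G$ and $u$.*

*Proof.* Write $\Gamma=\Gamma_\varphi$, with adjoint $\Gamma^\dagger$. By (K4), some $u$ exists and the essential norm of $\Gamma$ is below one. Hence $\ker(\Gamma^\dagger\Gamma-I)$ contains an $f\ne0$. For each such $f$,
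$$\|f\|=\|\Pi_-uf\|\le\|uf\|\le\|f\|.$$
Thus $uf=\Gamma f$ and $|u|=1$ almost everywhere. Consequently $u$ is unique, hence real, and $\mathcal M=\ker(\Gamma^\dagger\Gamma-I)$.

Consider
$$M=\begin{bmatrix}1&\varphi\\ \varphi^*&\varphi\varphi^*-1\end{bmatrix},\qquad\det M=-1 .$$
The Schur complement of the identity block of $\mathbf T_M$ is $\Gamma^\dagger\Gamma-I$. Therefore
$$\ker\mathbf T_M=\{(-\Pi_+\varphi f,f):f\in\mathcal M\}=\{((u-\varphi)f,f):f\in\mathcal M\}.$$
The same computation shows that $\mathbf T_{M_{ap}}$ is invertible. Factor $M_{ap}=L_-L_+$ by (K2), and apply (K3) to $L_-^{-1}ML_+^{-1}$. This gives
$$M=M_-\operatorname{diag}(\zeta^{-\kappa},\zeta^\kappa)M_+,\qquad M_-=L_-K_-,\quad M_+=K_+L_+ .$$
Let $(V,G)$ be the first column of $M_+^{-1}$. Then $\ker\mathbf T_M$ consists of the vectors $(V,G)p/(s+1)^\kappa$ with $\deg p<\kappa$. Comparing the two descriptions gives (5), $\kappa\ge1$ and $V=(u-\varphi)G$.

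If $(M_1,M_2)$ is the first row of $M_+$, then
$$1=M_1V+M_2G=\big(M_1(u-\varphi)+M_2\big)G .$$
So $1/G\in\mathcal H^\infty$, and $G$ is a unit by (K1). It follows that $u-\varphi=V/G\in\mathcal W_+$.

Up to a scalar, $G/(s+1)^\kappa$ is the only element of $\mathcal M$ that is $O(|s|^{-\kappa})$. Since $\mathcal M$ is invariant under $f(s)\mapsto\overline{f(\bar s)}$, we may scale $G$ to be real.

Finally, suppose $M_{ap}$ has period $\varpi=2\pi j/\lambda$. Then
$$L_+(s+\varpi)L_+(s)^{-1}=L_-(s+\varpi)^{-1}L_-(s).$$
This matrix is constant by Liouville's theorem, and letting $s\to+\infty$ shows that it is $I$. Hence $M_+$, $G$, $V$ and $u$ are $\lambda$-commensurate. $\square$

### 2.3 Root Chains for Commensurate Delays

If all delays are multiples of $\lambda>0$, we regard a quasi-polynomial as a polynomial $p(s,z)$ with $z=e^{-\lambda s}$. Let $\ell_p$ be its degree in $z$ and $p_\infty(z)$ the coefficient of its highest power of $s$. Its conjugate is $\bar p=z^{\ell_p}p(-s,1/z)$. The two types below are those of Gümüşsoy and Özbay (2006), except that a pure delay is counted as type I.

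**Definition 2.1.** A polynomial $p$ is of *type F* if $p_\infty$ has no root in $|z|\le1$. It is of *type I* if $p_\infty$ has $\ell_p$ roots in $|z|<1$. A commensurate plant is *split* if each of $r_p,t_p$ is a product of a real polynomial of type F and one of type I.

If $p$ is of type F, then $p/(s+1)^{\deg p}$ is bounded away from zero for large $s\in\overline{\mathbb C}_+$. So $p$ has finitely many zeros in $\overline{\mathbb C}_+$. If $p$ is of type I, then $\bar p$ is of type F.

Both types are preserved under products, factors and conjugation of the coefficients. Hence a plant is split if and only if every irreducible factor of $r_pt_p$ in $\mathbb C[s,z]$ has one of the two types.

**Lemma 2.3.** *Let $p\in\mathbb C[s,z]$ be irreducible and of neither type, with $p_\infty\ne0$ on $|z|=1$. Let $E$ be a ratio of quasi-polynomials with arbitrary real delays. Suppose $E$ is analytic in $\mathbb C_+$ and vanishes at the zeros of $p(s,e^{-\lambda s})$ there. Then $E$ vanishes on an unbounded sequence in the open left half plane.*

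*Proof.* For large $s$ in the upper half plane, each root $z(s)$ of $p(s,\cdot)$ has a Puiseux expansion $cs^\nu(1+o(1))$ with $c\neq0$. By hypothesis, one root tends to a point of the open unit disc. Another tends to a point outside the closed disc, possibly infinity.

Fix either root. We have $\log z(s)=O(\log|s|)$, with derivative $O(1/|s|)$. For large $k$, the map $s\mapsto(2\pi jk-\log z(s))/\lambda$ is therefore a contraction of the disc of radius $\sqrt k$ about $2\pi jk/\lambda$. Its fixed points satisfy
$$e^{-\lambda s_k}=z(s_k),\qquad s_{k+1}-s_k\to2\pi j/\lambda .$$
The two roots thus give a chain of zeros of $p$ in $\mathbb C_+$ and a chain in the left half plane.

Write any quasi-polynomial as $n=\sum_ie^{-\nu_is}n_i(s,z)$ with distinct $\nu_i\in[0,\lambda)$. We claim that if $n(s_k)=0$ for all large $k$ on either chain, then $p$ divides every $n_i$.

Discard the terms divisible by $p$, and suppose $m\ge1$ terms remain. By irreducibility, each remaining $n_i(s,z(s))$ has a nonzero Puiseux expansion. Hence $c_i(k)=e^{-\nu_is_k}n_i(s_k,z(s_k))$ is nonzero for large $k$, and
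$$c_i(k+1)/c_i(k)\to e^{-2\pi j\nu_i/\lambda}.$$
These limits are distinct. The equations $\sum_ic_i(k+l)=0$, $0\le l<m$, say that the nonzero vector $(c_i(k))_i$ is annihilated by a matrix converging to an invertible Vandermonde matrix. This is impossible, and the claim follows.

Now let $E=n/n'\not\equiv0$, with common powers of $p$ cancelled. The right chain shows that $p$ divides $n$. So $p$ does not divide $n'$, and $n'$ is nonzero at infinitely many points of the left chain. At those points $E=0$. $\square$

### 2.4 Systems with an FIR Part

**Definition 2.2.** $\mathcal D_h$ is the set of real functions $H+\mathcal F$, where
$$H=\sum_ic_ie^{-\lambda_is}+e^{-hs}H_0(s),\qquad \mathcal F=\int_0^hf(t)e^{-st}dt .$$
Here $0\le\lambda_i\le h$, $\sum|c_i|<\infty$, $f\in L^1[0,h]$, and $H_0$ is rational, stable and strictly proper.

Let $\mathcal N_-=\bigcup_k(1-s)^k\mathcal H^2_-$. Its elements are transforms of distributions supported in $t\le0$. It is invariant under multiplication by polynomials and by $e^{\nu s}$, $\nu\ge0$.

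**Lemma 2.4.** *Let $F\in\mathcal W_+$ be real. If $e^{hs}\rho F\in\mathcal N_-$ for a real Hurwitz polynomial $\rho$, then $F\in\mathcal D_h$.*

*Proof.* On $(h,\infty)$ the impulse response of $F$ is annihilated by $\rho(\partial_t)$. That part therefore has transform $e^{-hs}H_0$, with $H_0$ strictly proper and with denominator $\rho$. The part on $[0,h]$ consists of summable impulses and an integrable function. $\square$

## 3. Main Results

We first factorize the plant and reduce (3) to a Nehari problem. We then treat general, split and non-split plants in turn.

### 3.1 Factorization of the Plants

**Lemma 3.1.** *There are real inner functions $m_n,m_d\in\mathcal W_+$, real units $R_o,T_o$, and real $X_0,Y_0\in\mathcal W_+$ such that*
$$R=m_nR_o,\qquad T=m_dT_o,\qquad m_dX_0+\sigma m_nY_0=1 .$$
*If the plant delays are multiples of $\lambda$, all six functions can be taken $\lambda$-commensurate.*

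*Proof.* By A.1 and (K1), the spectrum of $RR^*$ in $\mathcal W$ is a compact subset of $(0,\infty)$. So $\log RR^*\in\mathcal W$. This function is real and even, and hence equals $J+J^*$ for a real $J\in\mathcal W_+$. Put $R_o=e^J$ and $m_n=R/R_o$, and treat $T$ in the same way. These operations preserve commensurateness.

By A.2, (K1) and symmetrization, (2) has a real solution in $\mathcal W_+$. Take $X_0=T_oD$ and $Y_0=R_oN$.

In the commensurate case, first modify $(D,N)$ as follows. Let $D',N'$ consist of the impulses of $D,N$ at multiples of $\lambda$. Then $E=1-TD'-\sigma RN'$ has $E_{ap}=0$. Hence $(D'+ED,\ N'+EN)$ is a $\lambda$-commensurate solution of (2). $\square$

For split plants the factors are explicit, as in Gümüşsoy and Özbay (2006). Write $r_p=r_Fr_I$. Let $\rho_1,\rho_2$ be real polynomials whose zeros are the $\mathbb C_+$ zeros of $r_F$ and $\bar r_I$, with multiplicities. Then $A=\rho_1\rho_2r_I$ is of type I, and
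$$\frac{R\bar A}{A}=\frac{r_F\,\bar r_I}{(s+1)^{\deg r_p}}\,\frac{\rho_1^*\rho_2^*}{\rho_1\rho_2}$$
is invertible in $\mathcal H^\infty$. It has modulus $|R|$ on the axis, so it equals $\pm R_o$. Define $B$ from $t_p$ in the same way. After adjusting signs,
$$m_n=A/\bar A,\qquad m_d=B/\bar B .\tag{6}$$

### 3.2 Optimal $\mathcal H^\infty$ Controller Design

Fix $\gamma>\gamma_e$. Let $g$ be a real Hurwitz polynomial with
$$gg^*=\gamma^2dd^*qq^*-aa^*bb^* .$$
On the axis $\gamma^2-\gamma_0^2\le|g/(dq)|^2\le\gamma^2$, so $\deg g=2\deg d+\delta$. Define
$$\alpha=-\frac{aa^*}{g},\qquad\beta=\frac{\sigma bb^*}{g},\qquad\theta=m_nm_d\frac{q^*}{q}.$$
Then $\alpha,\beta$ are stable and proper, and $\theta$ is inner. Also
$$m_nm_d(\beta-\sigma\alpha)=\theta\,\frac{\sigma q^2}{g},\tag{7}$$
where $\sigma q^2/g$ is a unit. By (4), for all complex $x,y$ and at every point of the axis, including infinity,
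$$|\alpha x+\beta y|^2-|x+\sigma y|^2=\Big|\frac{dq}{g}\Big|^2\Big(|W_1x|^2+|\sigma W_2y|^2-\gamma^2|x+\sigma y|^2\Big).\tag{8}$$

Put $X=T_oD$ and $Y=R_oN$. The stabilizing controllers are then $C=T_oY/(R_oX)$ with
$$X=X_0-\sigma m_nQ,\qquad Y=Y_0+m_dQ,\qquad Q\in\mathcal H^\infty,$$
and $S=m_dX$, $U=\sigma m_nY$. To each controller we attach $\Phi=\alpha m_dX+\beta m_nY$. It satisfies
$$qq^*S=bb^*-g\Phi,\qquad qq^*U=aa^*+g\Phi.\tag{9}$$
Set $\varphi=\theta^*(\alpha m_dX_0+\beta m_nY_0)\in\mathcal W$. By (7),
$$\theta^*\Phi=\varphi+(\sigma q^2/g)\,Q .\tag{10}$$

**Lemma 3.2.** *Let $\gamma>\gamma_e$. Then $\|\Gamma_{\varphi_{ap}}\|<1$. Moreover, $\|\Gamma_\varphi\|<1$ if and only if $\gamma>\gamma_{opt}$, and $\|\Gamma_\varphi\|=1$ if and only if $\gamma=\gamma_{opt}$.*

*Proof.* By (8), the cost is at most $\gamma$ exactly when $\|\Phi\|_\infty\le1$. The same holds with strict inequalities. By (10), pairs $(X,Y)$ of bounded cost form a bounded set, so the infimum (3) is attained by Montel's theorem. The two equivalences now follow from (10) and (K4).

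Taking almost periodic parts in Lemma 3.1, and values at infinity in (7) and (8), gives the same reduction for the limit problem, with symbol $\varphi_{ap}$. Since $\gamma>\gamma_\infty$, that problem has a pair with $\|\Phi\|_\infty<1$. $\square$

#### 3.2.1 Controller Structure of General Plants

**Theorem 3.1.** *Let the plant (1) have arbitrary real delays, and assume A.1–A.3. Let $\gamma>\gamma_{opt}$, or $\gamma=\gamma_{opt}>\gamma_e$. Then there is a stabilizing controller*
$$C=\frac{N_c}{D_c}=\frac{H_N+\mathcal F_N}{H_D+\mathcal F_D},\qquad N_c\in\mathcal D_\tau,\quad D_c\in\mathcal D_h,\tag{11}$$
*with the following properties.*

1. *$|W_1S|^2+|W_2U|^2=\gamma^2$ on the imaginary axis. For $\gamma=\gamma_{opt}$, $C$ is the unique optimal controller.*
2. *$TD_c+\sigma RN_c$ is a unit. In particular, $|N_c|+|D_c|$ is bounded away from zero in $\overline{\mathbb C}_+$, so (11) has no unstable cancellation, even asymptotically.*
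3. *If the plant delays are multiples of $\lambda$, then $H_N$ and $H_D$ contain finitely many delays, all multiples of $\lambda$.*

*Proof.* If $\gamma=\gamma_{opt}$, apply Lemma 2.2 to $\varphi$ and put $q_1=q$.

If $\gamma>\gamma_{opt}$, choose a real $Q_0\in\mathcal H^\infty$ with $\|\varphi+Q_0\|_\infty<1$. For $c\in\mathbb R$ let $\varphi_c=\zeta^*(\varphi+c)$. When $c=Q_0(1)$, we have $\varphi_c-\zeta^*(\varphi+Q_0)\in\mathcal H^\infty$, so $\|\Gamma_{\varphi_c}\|<1$. This norm is continuous in $c$ and tends to infinity with $c$. Choose $c$ so that it equals one. Since $(\varphi_c)_{ap}=-\varphi_{ap}-c$, Lemma 2.2 applies to $\varphi_c$. In this case put $q_1=(s+1)q$.

In both cases let $u,G,\mathcal M$ be given by Lemma 2.2, and set
$$\theta_1=m_nm_d\,q_1^*/q_1,\qquad\Phi=\theta_1u .$$
Then $\theta^*\Phi-\varphi\in\mathcal W_+$. By (10), $\Phi$ belongs to a real stabilizing pair $X,Y\in\mathcal W_+$. Since $|\Phi|=1$ on the axis, property 1 follows from (8) and the uniqueness of $u$.

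Define
$$D_c=R_oXG,\qquad N_c=T_oYG .$$
These lie in $\mathcal W_+$ and have ratio $C$. They satisfy $TD_c+\sigma RN_c=T_oR_oG$, which is property 2.

It remains to bound their memory. For $f\in\mathcal M$ we have $uf\in\mathcal H^2_-$, and therefore also $\theta_1^*f=\Phi^*uf\in\mathcal H^2_-$. Since $m_n^*X=(q_1^*/q_1)\theta_1^*S$ and $\sigma m_d^*Y=(q_1^*/q_1)\theta_1^*U$, equation (9) gives
$$\begin{aligned}
q_1q\,m_n^*Xf&=\frac{q_1^*}{q^*}\,\big(bb^*\theta_1^*f-g\,uf\big)\in\mathcal N_-,\\
q_1q\,m_d^*Yf&=\frac{q_1^*}{\sigma q^*}\big(aa^*\theta_1^*f+g\,uf\big)\in\mathcal N_- .
\end{aligned}\tag{12}$$
Here we used that $q_1^*/q^*$ and $1/\sigma$ are polynomials.

Take $f=G/(s+1)^\kappa$. Since $D_c=R\,m_n^*XG$,
$$e^{hs}(s+1)^{\deg r_p}q_1q\,D_c=(e^{hs}r_p)(s+1)^\kappa\,q_1q\,m_n^*Xf\in\mathcal N_- .$$
Lemma 2.4 gives $D_c\in\mathcal D_h$. In the same way, $N_c=T\,m_d^*YG$ lies in $\mathcal D_\tau$.

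For commensurate delays, Lemmas 2.2 and 3.1 show that $D_c$ and $N_c$ are $\lambda$-commensurate. This is property 3. $\square$

**Remark.** If the plant is strictly proper or has a dead time, then $\sigma R\to0$ as $\operatorname{Re}s\to\infty$. By property 2, $1/D_c$ is then bounded in some right half plane, so $C$ is proper. For other plants the optimum may be improper, as in the rational case.

#### 3.2.2 Controller Structure of Split Plants

Let the plant be split, with $A,B$ as in (6), and put $\ell=\ell_A+\ell_B$. For $\gamma>\gamma_e$ the design equations are formed as follows.

**(a)** Consider the system
$$\begin{aligned}
\alpha Bx+\beta Ay&=\bar Bx'+\sigma^*\bar Ay',\\
Bx+\sigma Ay&=\alpha^*\bar Bx'+\beta^*\bar Ay',
\end{aligned}\tag{13}$$
for polynomials in $z$ with $\deg_z x,\deg_z x'<\ell_A$ and $\deg_z y,\deg_z y'<\ell_B$. Comparing powers of $z$ gives its $2\ell\times2\ell$ coefficient matrix $\Lambda(s)$.

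**(b)** With $w=gg^*(1-s^2)^\delta$, the matrix $w\Lambda$ is polynomial. Put
$$\rho_0=(s+1)q^2q^*,\qquad\chi=\rho_0\det(w\Lambda),$$
where an empty determinant is $1$.

**(c)** The unknowns are real polynomials $\xi(s,z),\eta(s,z)$ with
$$\deg_z\xi\le\ell_A,\quad\deg_z\eta\le\ell_B,\quad\deg_s\xi<\deg_s(\chi A),\quad\deg_s\eta<\deg_s(\chi B).$$
They are subject to two conditions.

- **E.1** With $z=e^{-\lambda s}$, $\xi$ vanishes at the $\overline{\mathbb C}_+$ zeros of $\chi\bar A$, and $\eta$ at those of $\chi\bar B$, with multiplicities.
- **E.2** For a fixed sign $\epsilon=\pm1$, identically in $(s,z)$,
$$q\chi^*(\alpha B\xi+\beta A\eta)=\epsilon\,q^*\chi\,\big(\bar Bz^{\ell_A}\xi^*+\sigma^*\bar Az^{\ell_B}\eta^*\big),$$
where $\xi^*=\xi(-s,1/z)$ and $\eta^*=\eta(-s,1/z)$.

**Theorem 3.2.** *Let the plant be commensurate and split, and assume A.1–A.3.*

1. *For $\gamma>\gamma_e$ we have $\chi\not\equiv0$. Thus E.1–E.2 are finitely many homogeneous linear equations.*
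2. *They have no nonzero solution for $\gamma>\gamma_{opt}$. If $\gamma_{opt}>\gamma_e$, they have one at $\gamma=\gamma_{opt}$ for at least one sign, and every nonzero solution there gives*
$$C_{opt}=\frac{A\,T\,\eta}{B\,R\,\xi}.\tag{14}$$
3. *In Theorem 3.1, each of $N_c,D_c$ is a quasi-polynomial divided by a polynomial. The FIR kernels are therefore piecewise exponential polynomials.*
4. *A lumped optimal controller also exists when $\gamma_{opt}=\gamma_e$.*

*Proof.* For $v_1,v_2\in\mathcal H^2$ write
$$f=m_dv_1+\sigma m_nv_2,\qquad\tilde f=\alpha m_dv_1+\beta m_nv_2 .$$
If $f=\tilde f=0$, then $v_1=v_2=0$ by (7). For any stabilizing pair, $m_dX+\sigma m_nY=1$ gives
$$\tilde f-\Phi f=m_nm_d(\beta-\sigma\alpha)(Xv_2-Yv_1)\in\theta\mathcal H^2.\tag{15}$$

*Step 1: $\det\Lambda\not\equiv0$.* Divide the columns of $\Lambda$ belonging to $x,x'$ by $s^{\deg_sB}$, and the others by $s^{\deg_sA}$. Let $s\to\infty$. The limit is the matrix of (13) with $A,\bar A,B,\bar B$ replaced by their leading coefficients, and $\alpha,\beta,\sigma$ by their real values at infinity. In this step $\alpha,\beta,\sigma$ denote those values. We show that the limit matrix is nonsingular.

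Let $(x,y,x',y')$ be in its kernel. Put
$$\mu_n=A_\infty/\bar A_\infty=(m_n)_{ap},\qquad\mu_d=B_\infty/\bar B_\infty=(m_d)_{ap}.$$
With $\psi=(1-e^{-\lambda s})/s$, define the $\mathcal H^2$ functions
$$(v_1,v_1')=\psi\,(x,x')/\bar A_\infty,\qquad (v_2,v_2')=\psi\,(y,y')/\bar B_\infty .$$
Since $A$ is of type I, $x'/A_\infty$ expands in negative powers of $z$ on the unit circle. Hence $\mu_n^*v_1'=\psi x'/A_\infty\in\mathcal H^2_-$, that is, $v_1'\perp\mu_n\mathcal H^2$. Likewise $v_2'\perp\mu_d\mathcal H^2$. The limit equations read
$$\tilde f:=\alpha\mu_dv_1+\beta\mu_nv_2=v_1'+\sigma v_2',\qquad f:=\mu_dv_1+\sigma\mu_nv_2=\alpha v_1'+\beta v_2' .$$
Taking the inner product of the two sides of each equation gives
$$\|\tilde f\|^2=\alpha\langle\mu_dv_1,v_1'\rangle+\beta\sigma\langle\mu_nv_2,v_2'\rangle=\|f\|^2 .$$

The limit problem has a pair with $\|\Phi\|_\infty<1$. Identity (15) for that problem gives $\tilde f-\Phi f\in\mu_n\mu_d\mathcal H^2$, and this space is orthogonal to $\tilde f=v_1'+\sigma v_2'$. So $\|\tilde f\|\le\|\Phi\|_\infty\|f\|$, which forces $f=\tilde f=0$. As $\beta-\sigma\alpha\ne0$, all four unknowns vanish. This proves claim 1.

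*Step 2: reduction to one delay interval.* Use the objects from the proof of Theorem 3.1. The map $f\mapsto(uf)^*$ is an involution on the real elements of $\mathcal M$. So there is a real $f\ne0$ in $\mathcal M$ with $uf=\epsilon f^*$, $\epsilon=\pm1$. Equivalently,
$$\Phi f=\epsilon\theta_1f^*,\qquad f=\epsilon\theta_1(\Phi f)^*.\tag{16}$$
Put $v_1=Xf$, $v_2=Yf$ and
$$x=\bar Av_1,\quad y=\bar Bv_2,\quad x'=\epsilon\frac{q_1^*}{q_1}z^{\ell_A}x^*,\quad y'=\epsilon\frac{q_1^*}{q_1}z^{\ell_B}y^* .$$
Multiplying (16) by $\bar A\bar B$ shows that these four functions satisfy (13) on the axis.

The inverse transform of $q_1qx$ is supported in $t\ge0$. Since $q_1qx=A\,(q_1q\,m_n^*Xf)$, by (12) it is also supported in $t\le\ell_A\lambda$. The same holds for $q_1q^*x'=\epsilon z^{\ell_A}(q_1qx)^*$. Thus $\rho_0x,\rho_0x'$ are transforms of distributions supported in $[0,\ell_A\lambda]$. Likewise $\rho_0y,\rho_0y'$ correspond to $[0,\ell_B\lambda]$.

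Restrict these distributions to the open intervals $(i\lambda,(i+1)\lambda)$ and translate the pieces to $(0,\lambda)$. They form a vector $\mathbf v$ with $2\ell$ entries. Multiplication by $z$ shifts the pieces by one interval. Hence (13), multiplied by $w\rho_0$, gives
$$(w\Lambda)(\partial_t)\,\mathbf v=0\quad\text{on }(0,\lambda).$$
Applying the adjugate matrix, we see that $\det(w\Lambda)(\partial_t)$ annihilates every entry of $\mathbf v$.

Therefore $\xi=\chi x$ and $\eta=\chi y$ are transforms of distributions supported at multiples of $\lambda$. They are polynomials in $(s,z)$, of degrees at most $\ell_A,\ell_B$ in $z$, and
$$v_1=\frac{\xi}{\chi\bar A},\qquad v_2=\frac{\eta}{\chi\bar B}.\tag{17}$$
Because $\bar A,\bar B$ are of type F, functions of the form (17) lie in $\mathcal H^2$ exactly when E.1 and the degree bounds in $s$ hold. For $\gamma=\gamma_{opt}$ we have $q_1=q$, and the first equation of (13) is E.2. So a nonzero solution exists at that level.

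By (5), $f=Gp/(s+1)^\kappa$ for a polynomial $p$. Hence
$$D_c=\frac RA\,\frac{(s+1)^\kappa\xi}{\chi p},\qquad \frac RA=\frac{r_F}{\rho_1\rho_2(s+1)^{\deg r_p}},$$
and similarly for $N_c$. This proves claim 3.

*Step 3: every solution bounds the cost.* Let $(\xi,\eta)\ne0$ solve E.1–E.2 at some $\gamma>\gamma_e$, and define $v_1,v_2$ by (17). Then E.2 says that $\tilde f=\epsilon\theta f^*$. Hence $f\ne0$, $\|\tilde f\|=\|f\|$ and $\tilde f\perp\theta\mathcal H^2$. By (15), every stabilizing pair satisfies
$$\|\Phi f\|^2=\|f\|^2+\|\tilde f-\Phi f\|^2 .$$
So $\|\Phi\|_\infty\ge1$, which means $\gamma\le\gamma_{opt}$. If $\gamma=\gamma_{opt}$, the optimal pair has $\tilde f=\Phi f$, and so $Xv_2=Yv_1$. Then $C_{opt}=T_ov_2/(R_ov_1)$, which is (14). This completes claim 2.

*Step 4: the case $\gamma_{opt}=\gamma_e$.* Take $\gamma_k\downarrow\gamma_{opt}$. Step 2 gives pairs of cost $\gamma_k$ and polynomials $(\xi_k,\eta_k)\ne0$ with
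$$X_k\bar A\eta_k=Y_k\bar B\xi_k .$$
The degrees of these polynomials are bounded, since the entries of $w\Lambda$ have degrees bounded independently of $\gamma$. Normalize their joint coefficient vector to length one. Along a subsequence it converges, and $(X_k,Y_k)$ converges locally uniformly to an optimal pair. In the limit $X\bar A\eta=Y\bar B\xi$ with $(\xi,\eta)\ne0$. The controller therefore has the form (14). $\square$

#### 3.2.3 Controller Structure of Non-split Plants

**Theorem 3.3.** *Let the plant have commensurate delays, and assume A.1–A.3 and $\gamma_{opt}>\gamma_e$. The optimal controller is lumped if and only if the plant is split.*

*Proof.* Sufficiency is (14). For necessity, suppose $C_{opt}$ is lumped and take $\gamma=\gamma_{opt}$. Then $S,U,\Phi$ are ratios of quasi-polynomials. Since $\Phi$ is inner, $\Phi(s)\Phi(-s)=1$ in the whole plane. Thus
$$|\Phi(s)|\ge1\qquad\text{for }\operatorname{Re}s<0.\tag{18}$$

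Suppose $r_p$ has an irreducible factor $p$ of neither type. By A.1, $p_\infty$ has no root on the unit circle. Lemma 2.3, applied to $U=\sigma RN$, gives an unbounded sequence in the left half plane on which $U=0$. There $\Phi=\alpha$ by (9), so (18) gives $|\alpha(\infty)|\ge1$. By (8) with $(x,y)=(1,0)$, this means $|W_1(\infty)|\ge\gamma_{opt}$. But $p_\infty$ has a root in the unit disc, so Lemma 2.1 gives $|W_1(\infty)|\le\gamma_e<\gamma_{opt}$. This is a contradiction.

Suppose instead that $t_p$ has such a factor. Lemma 2.1 gives $\delta=0$ and $|W_2(\infty)|<\gamma_{opt}$. By (8) with $(x,y)=(0,1)$, $|\beta(\infty)|<1$. Lemma 2.3, applied to $S$, gives an unbounded sequence in the left half plane on which $\Phi=\beta$. This contradicts (18). $\square$

The splitting condition does not involve the weights. When it fails, allowing additional or incommensurate delays in a lumped controller does not help.

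## 4. Examples

**Infinitely many unstable poles and zeros.** With $z=e^{-s}$ and $\omega_0=\pi/3$, let
$$P=\frac RT=\frac{1-2z}{1+2z},\qquad W_1=W_2=\frac ad=\frac{s+2\sqrt3\,\omega_0}{s+\sqrt{0.3}\,\omega_0}.$$
Both $R$ and $T$ are of type I. Here $\gamma_0=\sqrt{20}$, and the pair $D=N=1/2$ shows $\gamma_\infty\le\sqrt{2.5}$. We verify that $\gamma_{opt}=5$ and
$$C_{opt}=\frac{N_c}{D_c}=\frac{-8-44e^{-s}+\omega_0\int_0^1(\phi(t)-3\sqrt3)e^{-st}dt}{34-47e^{-s}+\omega_0\int_0^1(\phi(t)+3\sqrt3)e^{-st}dt},$$
where $\phi(t)=26\sqrt3\cos\omega_0t-13\sin\omega_0t$.

At $\gamma=5$ we have $q=\sqrt2\,a$ and $g=ag_1$, with $g_1=7s+\sqrt3\,\omega_0$. Let
$$\Delta(s)=\int_0^1\cos(\omega_0t)e^{-st}dt+\frac3{13}\int_1^2e^{-st}dt .$$
Comparing impulse responses gives
$$TD_c+RN_c=26\,a\Delta,\qquad TD_c-RN_c=26\,g_1z^2\Delta^* .$$

The function $1-s\Delta$ is the transform of a probability measure. This measure has density $\omega_0\sin\omega_0t$ on $[0,1]$ and atoms of total mass $1/2$. So $s\Delta$ vanishes in $\overline{\mathbb C}_+$ only at $s=0$, where $\Delta(0)>0$, and it stays away from zero for large $s$ there. Hence $a\Delta$ is a unit and the controller is stabilizing.

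The two identities give $\Phi=-(a^*/a)z^2\Delta^*/\Delta$. This is unimodular, so the cost is $5$. For $f=\Delta/(z^2-4)\in\mathcal H^2$ we have $\theta^*\Phi f=-f^*$. Thus $\|\Gamma_\varphi\|=1$, and Lemma 3.2 proves optimality.

**A non-split plant.** Let
$$P=\frac{s+(3s+1)e^{-s}+se^{-2s}}{s^2-1},\qquad W_1=\frac1{s+1},\quad W_2=s+1 .$$
We have $|r_p(j\omega)|=|1+j\omega(3+2\cos\omega)|\ge|1+j\omega|$ and $r_p(1)\ne0$, so A.1–A.3 hold. Also $\gamma_e\le1$, while $U(1)=1$ forces $\gamma_{opt}\ge2$.

The numerator $s(1+3z+z^2)+z$ is linear in $s$ with coprime coefficients, hence irreducible. Its leading coefficient has a root on each side of the unit circle. By Theorem 3.3, no lumped controller is optimal. By Theorem 3.1, the optimal controller still has the form (11), with a rational numerator and one FIR block supported on $[0,2]$.

## 5. Concluding Remarks

Under A.1–A.3, the FIR structure is a consequence of the finite memory of the plant. It does not depend on the number of unstable poles and zeros, on the arithmetic of the delays, or on a closed-form factorization. For commensurate delays and $\gamma_{opt}>\gamma_e$, the F/I classification instead decides whether the optimal controller is lumped.

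Two limitations remain. For incommensurate delays, $H_N$ and $H_D$ may contain countably many delays, and we give no finite procedure for computing them. When $\gamma_{opt}=\gamma_e$, Theorem 3.1 covers every level above the optimum, and Theorem 3.2 gives a lumped optimal controller for split plants. In that boundary case we do not claim the cancellation-free form (11) at the optimum itself.

## References

Adamjan, V.M., D.Z. Arov and M.G. Krein (1968). Infinite Hankel matrices and generalized Carathéodory–Fejér and I. Schur problems. *Funct. Anal. Appl.* 2.

Ball, J.A. and J.W. Helton (1983). A Beurling–Lax theorem for the Lie group $U(m,n)$ which contains most classical interpolation theory. *J. Operator Theory* 9.

Böttcher, A., Yu.I. Karlovich and I.M. Spitkovsky (2002). *Convolution Operators and Factorization of Almost Periodic Matrix Functions*. Birkhäuser.

Callier, F.M. and C.A. Desoer (1978). An algebra of transfer functions for distributed linear time-invariant systems. *IEEE Trans. Circuits Syst.* 25.

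Câmara, M.C., C. Diogo, Yu.I. Karlovich and I.M. Spitkovsky (2011). Factorizations, Riemann–Hilbert problems and the corona theorem. arXiv:1103.1935.

Foias, C., H. Özbay and A. Tannenbaum (1996). *Robust Control of Infinite Dimensional Systems: Frequency Domain Methods*. Springer.

Foias, C., A. Tannenbaum and G. Zames (1986). Weighted sensitivity minimization for delay systems. *IEEE Trans. Automat. Control* 31.

Gohberg, I.C. and M.G. Krein (1958). Systems of integral equations on a half line with kernels depending on the difference of arguments. *Uspekhi Mat. Nauk* 13.

Gümüşsoy, S. (2012). Coprime inner/outer factorization of SISO time-delay systems and FIR structure of their optimal $\mathcal H^\infty$ controllers. *Int. J. Robust Nonlinear Control* 22. arXiv:2003.10044.

Gümüşsoy, S. and H. Özbay (2004). On the mixed sensitivity minimization for systems with infinitely many unstable modes. *Systems Control Lett.* 53. arXiv:2003.05773.

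Gümüşsoy, S. and H. Özbay (2006). Remarks on $\mathcal H^\infty$ controller design for SISO plants with time delays. *IFAC Symposium on Robust Control Design*. arXiv:2003.01701.

Infante, E.F. and W.B. Castelan (1978). A Liapunov functional for a matrix difference-differential equation. *J. Differential Equations* 29.

Kashima, K., H. Özbay and Y. Yamamoto (2005). A Hamiltonian-based solution to the mixed sensitivity optimization problem for stable pseudorational plants. *Systems Control Lett.* 54.

Kashima, K. and Y. Yamamoto (2008). On standard $H^\infty$ control problems for systems with infinitely many unstable poles. *Systems Control Lett.* 57.

Kwakernaak, H. (1985). Minimax frequency domain performance and robustness optimization of linear feedback systems. *IEEE Trans. Automat. Control* 30.

Meinsma, G. and L. Mirkin (2005). $H^\infty$ control of systems with multiple I/O delays via decomposition to adobe problems. *IEEE Trans. Automat. Control* 50.

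Meinsma, G. and H. Zwart (2000). On $\mathcal H_\infty$ control for dead-time systems. *IEEE Trans. Automat. Control* 45.

Peller, V.V. (2003). *Hankel Operators and Their Applications*. Springer.

Rodman, L., I.M. Spitkovsky and H.J. Woerdeman (1998). Carathéodory–Toeplitz and Nehari problems for matrix valued almost periodic functions. *Trans. Amer. Math. Soc.* 350.

Toker, O. and H. Özbay (1995). $H^\infty$ optimal and suboptimal controllers for infinite dimensional SISO plants. *IEEE Trans. Automat. Control* 40.

Wiener, N. and H.R. Pitt (1938). On absolutely convergent Fourier–Stieltjes transforms. *Duke Math. J.* 4.

Zhou, K. and P.P. Khargonekar (1987). On the weighted sensitivity minimization problem for delay systems. *Systems Control Lett.* 8.
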